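# SPACE COVERING BY SECTIONS UNDER SEVERAL REVERSE CONVEX CONSTRAINTS: THE OPTIMAL EXPONENT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper is about the cost of solving the problem below.

(P) *A convex body $C\subset R^n$ with $0\in\operatorname{int}C$ and convex functions $g_1,\dots,g_m:R^n\to R$ are given. Put $g=\min_i g_i$ and $D=\{x:g(x)\ge0\}$. Find a point of $C\cap D$.*

Tuy's implicit space covering method [9] solves (P) on one halfline from the origin after another. It works with $g$ alone and needs no representation of $g$ as a difference of convex functions. Tuy proves finite termination but gives no rate. He reports experiments in which the number of constraints had little effect, and he suggests that a selection rule involving $g$ might be faster.

We determine how far any method of this kind can be improved, even if it is adaptive and randomized and can search a whole $k$-dimensional linear subspace in one step. Fix $n$, $2\le m\le n$ and $1\le k\le n-1$. Suppose that the origin lies well inside $C$, that $D$ contains a ball of radius $\varepsilon$ centred in $C$, and that the constraints are seen only through $g$. Then the worst-case number of sections that must be searched is $\varepsilon^{-\sigma}$, up to a power of $\log(1/\varepsilon)$, where

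$$
\sigma=\begin{cases}
\min\Big\{n-k,\ \dfrac{2n+2m-3k-1}{4}\Big\}&\text{if } m\ge k,\\[3mm]
\min\Big\{n-k,\ \dfrac{(n-k)(2n-m-1)}{2(2n-k-m)}\Big\}&\text{if } m\le k.
\end{cases}\tag{1}
$$

For $k=1$ no logarithm is lost, and the order is exactly $\varepsilon^{-(n+m-2)/2}$. Thus each constraint up to the $n$-th costs a factor $\varepsilon^{-1/2}$. For $k\ge2$ and $m<n$ the Euclidean ball is not the worst body. Our hard bodies depend on $\varepsilon$ and have ridges along a random self-affine set.

We also show that Tuy's algorithm falls short of the optimum for every $n\ge3$. With two constraints it can need order $\varepsilon^{-(n-1)}$ steps, with or without the suggested rule, although order $\varepsilon^{-n/2}$ halflines suffice.

## 2. BASIC ASSUMPTIONS

Let $B$ be the closed Euclidean unit ball. Our setting is as follows.

(I) The body $C$ is known, and $R^{-1}B\subset C\subset B$ for a fixed $R\ge1$.

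(II) The problem has *margin* $\varepsilon$: there is $x^*\in C$ with $x^*+\varepsilon B\subset D$.

(III) The constraints are accessed by *searching* $k$-dimensional linear subspaces $H$. A search reveals the restriction of $g$ to $H$. It *succeeds* if $H\cap C\cap D\ne\emptyset$.

A *section method* chooses each subspace using $C,m,\varepsilon$, the earlier answers and random numbers. We count searches only. Assumption (II) quantifies the condition $C\cap\operatorname{int}D\ne\emptyset$ used in [9]. Our upper bounds use no information from a search beyond its success or failure.

Throughout, $\varepsilon$ is sufficiently small. The signs $\lesssim,\gtrsim$ hide positive constants depending only on $n$ and $R$, and $t^+=\max\{t,0\}$. Put

$$q=n-m,\qquad r=\min\{n-m,n-k\},\qquad h=r+n-k-m+1=2r+1-\min\{k,m\}.$$

Let $\theta=h^+/(2q+2r)$ if $m<n$, and $\theta=1/2$ if $m=n$. Substitution gives

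$$\sigma=n-k-r\theta,\qquad 0\le\theta\le\tfrac12,\qquad (q+r)\theta=h^+/2.\tag{2}$$

Note that $\theta=1/2$ when $k=1$.

For an arbitrary set $D$ satisfying (II), the intersection $C\cap D$ contains a ball of radius $\varepsilon/(2R)$. A uniformly random subspace meets this ball with probability $\gtrsim\varepsilon^{n-k}$ (cf. [3]). So $n-k$ is the exponent available without any structure, and our results for $m=n$ also settle the exponent for $m>n$. By (2), we have $\sigma<n-k$ exactly when $2\max\{k,m\}+\min\{k,m\}\le2n$.

## 3. THE METHOD

Set $\delta=\sqrt{\varepsilon/(16R)}$. Divide the cube $[-12R,12R]^n$ into equal cubes of diameter between $\delta/2$ and $\delta$, and let $\mathcal T$ be the standard triangulation of this grid. It has $\lesssim\delta^{-n}$ simplices. Let $\pi(y)$ denote the point of $C$ nearest to $y$.

**Algorithm B**

Repeat the following step independently until a search succeeds. Toss a fair coin to choose between a) and b), and search the resulting subspace $H$.

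a) Draw $H$ from the rotation invariant distribution.

b) Draw uniformly an $n$-simplex of $\mathcal T$ and an ordered $m$-tuple of distinct vertices of it. Let $x^1,\dots,x^m$ be their images under $\pi$. If $m\le k$, take an $H$ containing these points. If $m>k$, draw $t_{k+1},\dots,t_m$ independently and uniformly from $[0,1]$, and take an $H$ containing the $k$ vectors

$$x^2-x^1,\ \dots,\ x^k-x^1,\qquad x^1+\sum_{j>k}t_j(x^j-x^1).$$

*Remark 1.* A step needs at most $m$ projections onto $C$, and nothing is stored between steps. The body need not be strictly convex. Rule a) finds solutions near blunt parts of $\partial C$, while rule b) finds those near sharp parts.

## 4. RATE OF CONVERGENCE

For $x^*\in C$ and unit vectors $a_1,\dots,a_m$, write

$$T(t)=\{x\in C:\langle a_i,x-x^*\rangle\ge-t,\ i=1,\dots,m\}.$$

Under (II), each open convex set $\{g_i<0\}$ can be separated from $x^*+\varepsilon B$. Hence $T(\varepsilon)\subset C\cap D$ for suitable $a_i$. It is therefore enough to estimate, for arbitrary fixed $x^*,a_1,\dots,a_m$, the probability that $H$ meets $T(\varepsilon)$.

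**LEMMA 1.** *There are a linear subspace $A$ of dimension $q+1$ and a unit vector $u\in A$ such that the cap*

$$K=\{x\in C\cap A:\langle u,x\rangle\ge\beta-\varepsilon/4\},\qquad\beta=\max_{x\in C\cap A}\langle u,x\rangle,$$

*is contained in $T(\varepsilon/2)$.*

*Proof.* Choose linearly independent unit vectors $a_i'$ with $|a_i-a_i'|\le\varepsilon/8$. Let $P$ be the orthogonal projection onto their span $Y$, and take $v\in Y$ with $\langle a_i',v\rangle=1$ for all $i$. Write the last point of $PC$ on the halfline from $Px^*$ in direction $v$ as $\beta u$, with $|u|=1$ and $\beta>0$. It lies on the boundary of $PC$ in $Y$.

Put $A=Y^\perp+\operatorname{span}\{u\}$. For $x\in A$ we have $Px=\langle u,x\rangle u$, so $\beta$ is the stated maximum. For $x\in K$,

$$\langle a_i',x-x^*\rangle=\langle a_i',Px-\beta u\rangle+\langle a_i',\beta u-Px^*\rangle\ge-\varepsilon/4.$$

Replacing $a_i'$ by $a_i$ loses at most $\varepsilon/4$. ∎

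We next measure the sharpness of this cap. Fix $x^0\in K$ with $\langle u,x^0\rangle=\beta$, and consider the central projection

$$Z=\{x/\langle u,x\rangle-u:x\in K\}\subset A\cap u^\perp.$$

This set is convex. It lies in $2RB$, because $\beta\ge1/R$. It contains a $q$-dimensional ball of radius $\varepsilon/(8R)$, because $K\supset(1-\varepsilon/8)x^0+(\varepsilon/8)(C\cap A)$. By John's ellipsoid theorem, in suitable orthonormal coordinates,

$$\bar z+\prod_{i=1}^q[-\omega_i,\omega_i]\ \subset\ Z\ \subset\ \bar z+n^2\prod_{i=1}^q[-\omega_i,\omega_i],\qquad\varepsilon\lesssim\omega_i\lesssim1.\tag{3}$$

Define $s$ by requiring that $\varepsilon/s$ be the geometric mean of the $\omega_i$, and put $s=1$ if $q=0$. Then $s\lesssim1$.

**LEMMA 2.** *Under rule a), $H$ meets $T(\varepsilon)$ with probability $\gtrsim\varepsilon^{n-k}s^{-r}$.*

*Proof.* Let $z\in Z$, so that $x=t(u+z)\in K$ for some $0<t\le1$. If $\zeta\in A^\perp$ and $|\zeta|\le\varepsilon/(4R)$, then $(x+t\zeta)/(1+\varepsilon/4)$ belongs to $C$ and is within $\varepsilon/2$ of $x$. It therefore lies in $T(\varepsilon)$. So it suffices that $H$ meet $u+Q$, where $Q\subset u^\perp$ is the product of the inner box in (3) with a cube of half-side $\varepsilon/(4nR)$ in $A^\perp$.

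Split the coordinates of $u^\perp$ as $(z',z'')\in R^{n-k}\times R^{k-1}$. Here $z'$ consists of the $r$ coordinates with largest $\omega_i$ and $n-k-r=(m-k)^+$ coordinates of $A^\perp$. Write $Q=Q'\times Q''$ accordingly. Then

$$\operatorname{vol}Q'\gtrsim(\varepsilon/s)^r\varepsilon^{n-k-r}=\varepsilon^{n-k}s^{-r}.$$

The subspaces $\{\tau u+(\tau\alpha+Mz'',z''):\tau\in R,\ z''\in R^{k-1}\}$ form a chart of the Grassmannian with parameters $(\alpha,M)$. In this chart the invariant measure has a positive continuous density, the same for every orthonormal frame. Fix $z_*''\in Q''$. For each matrix $M$ with entries in $[-1,1]$, the subspace meets $u+Q$ whenever $\alpha\in Q'-Mz_*''$. These parameters form a uniformly bounded set of volume $\gtrsim\operatorname{vol}Q'$. ∎

To study rule b), let $\varphi$ be the map that agrees with $\pi$ at the vertices of $\mathcal T$ and is affine on each simplex. Its values lie in $C$. Both $\pi$ and $I-\pi$ are nonexpansive, so both $\varphi$ and $I-\varphi$ send each simplex to a set of diameter at most $\delta$.

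**LEMMA 3.** *For every $y$ in the cube and every $c\in C$,*

$$\langle y-\varphi(y),c-\varphi(y)\rangle\le\delta^2.\tag{4}$$

*Moreover, for every $\nu\in A$ with $|\nu|\le3$ there is $y\in12RB$ such that $\varphi(y)\in A$ and the orthogonal projection of $y-\varphi(y)$ onto $A$ equals $\nu$.*

*Proof.* Write $y=\sum\lambda_jy^j$ in a simplex of $\mathcal T$. Put $x^j=\pi(y^j)$, $v^j=y^j-x^j$, $x=\varphi(y)$ and $v=y-x$. Since $\langle v^j,c-x^j\rangle\le0$,

$$\langle v,c-x\rangle\le\sum\lambda_j\langle v^j,x^j-x\rangle=\sum\lambda_j\langle v^j-v,x^j-x\rangle\le\delta^2.$$

For the second assertion, denote components in $A$ and $A^\perp$ by one and two primes. We need a zero of the continuous map

$$\Phi(y)=(y'-x'-\nu)+x'',\qquad x=\varphi(y).$$

Apply (4) with $c=y''/(R|y''|)$, or with $c=0$ if $y''=0$. This gives $\langle y'',x\rangle\ge|y''|/R-|y'|-2$. Hence

$$\langle\Phi(y),y\rangle\ge|y'|^2-5|y'|+|y''|/R-2\ge|y|/R-11.$$

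The right side is positive for $|y|=12R$. By Brouwer's theorem, $\Phi$ vanishes somewhere in $12RB$. ∎

**LEMMA 4.** *The fraction of $n$-simplices $\Delta\in\mathcal T$ for which $\varphi(\Delta)$ meets $K$ is $\gtrsim s^q\delta^{m-1}$. Each such simplex has $m$ vertices whose images have a convex combination in $T(\varepsilon/2)$.*

*Proof.* Consider the vectors

$$\nu=\lambda(u+\xi),\qquad1\le\lambda\le2,\quad\xi\in A\cap u^\perp,\quad|\xi_i|\le c_0\varepsilon/\omega_i.\tag{5}$$

For two points $x=t(u+z)$ and $\tilde x=\tilde t(u+\tilde z)$ of $K$ we have

$$\langle\xi,x-\tilde x\rangle=t\langle\xi,z-\tilde z\rangle+(t-\tilde t)\langle\xi,\tilde z\rangle,\qquad|t-\tilde t|\le\varepsilon/4.$$

By (3), the constant $c_0>0$ can be fixed so that this expression has modulus at most $\varepsilon/8$, and so that $|\xi|\le1/2$.

Given $\nu$ as in (5), take $y$ from Lemma 3 and put $x=\varphi(y)\in C\cap A$. By (4), $\langle\nu,x^0-x\rangle\le\delta^2<\varepsilon/8$. If $x$ were outside $K$, the segment $[x^0,x]$ would contain a point $\tilde x$ with $\langle u,\tilde x\rangle=\beta-\varepsilon/4$. We would then have

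$$\langle\nu,x^0-x\rangle\ge\langle\nu,x^0-\tilde x\rangle\ge\varepsilon/8,$$

a contradiction. So $x\in K$.

The vectors (5) fill a set of $(q+1)$-dimensional volume $\gtrsim s^q$. Those whose point $y$ lies in a given simplex form a set of diameter at most $\delta$. Thus $\gtrsim s^q\delta^{-q-1}$ simplices are involved, out of $\lesssim\delta^{-n}$. Since $n-q-1=m-1$, the first assertion follows.

For the second, maximize $t$ subject to $y\in\Delta$ and $\langle a_i,\varphi(y)-x^*\rangle\ge t$ for all $i$. This is a linear program in $n+1$ variables, and its value is at least $-\varepsilon/2$ by Lemma 1. At an optimal vertex at least $n+1$ constraints are active. So at least $n+1-m$ barycentric coordinates of $y$ vanish. ∎

**THEOREM 1.** *Assume (I)–(III), $2\le m\le n$ and $1\le k\le n-1$.*

1) *The expected number of steps of Algorithm B is $\lesssim\varepsilon^{-\sigma}$.*

2) *There is a list of $\lesssim\varepsilon^{-\sigma}\log(1/\varepsilon)$ subspaces, independent of the $g_i$, one of which meets $C\cap D$.*

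3) *For $k=1$ there is such a list of length $\lesssim\varepsilon^{-(n+m-2)/2}$.*

*Proof.* 1) By Lemma 4, with probability $\gtrsim s^q\delta^{m-1}$ rule b) selects points having a convex combination $\sum\lambda_jx^j\in T(\varepsilon/2)$. If $m\le k$, this point lies in $H$.

Suppose $m>k$. For any probability vector $\eta$, replacing $\lambda$ by $\lambda'=(1-\delta)\lambda+\delta\eta$ moves the point by at most $\delta^2$ within $C$. The new point thus lies in $T(\varepsilon)$. It lies in $H$ if $t_j=\lambda_j'$ for all $j>k$, and the vectors $(\lambda_j')_{j>k}$ fill a set of volume $\delta^{m-k}/(m-k)!$.

Since $m-1+(m-k)^+=2(n-k)-h$, Lemma 2 now shows that one step meets $T(\varepsilon)$ with probability

$$\gtrsim\ \varepsilon^{n-k}\big(s^{-r}+s^q\varepsilon^{-h/2}\big).\tag{6}$$

If $h\le0$, then $\sigma=n-k$, and the first term suffices because $s\lesssim1$. If $h>0$, use the first term when $s\le\varepsilon^\theta$ and the second when $s>\varepsilon^\theta$. By (2), the quantity (6) is $\gtrsim\varepsilon^\sigma$ in every case.

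2) Let $x^*$ and the $a_i$ range over $\varepsilon/8$-nets of $C$ and of the unit sphere. This gives $\varepsilon^{-O(1)}$ sets of the form $T(\varepsilon/2)$, and every set $T(\varepsilon)$ contains one of them. Apply the estimate just proved, with $\varepsilon/2$ in place of $\varepsilon$, and take a union bound.

3) Let $|y|=3$, $x=\varphi(y)$ and $v=y-x$. Taking $c=v/(R|v|)$ in (4) gives $\langle v,x\rangle\ge1/R$. In particular $\langle y,\varphi(y)\rangle>0$. So on this sphere $\varphi/|\varphi|$ is homotopic to $y/|y|$, and it maps onto the unit sphere.

Choose $y$ with $|y|=3$ and $\varphi(y)=tx^0$, $0<t\le1$. Then (4) with $c=x^0$ gives $1/t-1\le R\delta^2=\varepsilon/16$, so $\varphi(y)\in K$.

Only $\lesssim\delta^{-(n-1)}$ simplices meet the sphere $|y|=3$. For every $m$ vertices of each of them, take the lines through the points $\sum\lambda_jx^j$, where $\lambda$ runs over a $\delta$-net of the probability vectors in the $\ell_1$ norm. By the second assertion of Lemma 4, one of these points lies in $T(\varepsilon)$. Their number is $\lesssim\delta^{-(n-1)-(m-1)}$. ∎

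*Remark 2.* For $C=B$ we have $\omega_i\gtrsim\sqrt\varepsilon$, so rule a) alone needs $\lesssim\varepsilon^{-(n-k-r/2)}$ steps on average. This exponent is less than $\sigma$ whenever $k\ge2$ and $m<n$. A matching lower bound must therefore come from other bodies.

## 5. A LOWER BOUND FOR ALL SECTION METHODS

Write points of $R^{n-1}$ as $z=(z',z'')\in R^{m-1}\times R^q$. We shall construct a set that is horizontal to second order, so that it can carry the ridges of a convex body, but of which no $(k-1)$-dimensional flat comes close to more than a small part.

**LEMMA 5.** *Let $E\subset R^{n-1}$ be a flat of dimension $k-1$, and let $W=\prod[-w_i,w_i]$ with all $w_i>0$. There is a set $J$ of $n-k$ indices such that every axis-parallel box $Q$ with sides $Q_i$ satisfies*

$$\operatorname{vol}\big((E+W)\cap Q\big)\le(2k)^{n-k}\operatorname{vol}Q\prod_{i\in J}\frac{w_i}{Q_i}.$$

*Proof.* Rescale the coordinates so that all $w_i=1$. Choose a maximal minor of largest modulus in a matrix spanning the direction of $E$. By Cramer's rule, $E$ is the graph of an affine function of the corresponding $k-1$ coordinates, with slopes of modulus at most $1$. Let $J$ index the other coordinates. Each fibre of $E+W$ in the coordinates $J$ lies in a cube of side $2k$, and Fubini's theorem gives the result. ∎

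Put $a=20n^3$. Let $\Lambda=1$ if $k=1$, and $\Lambda=(\log(1/\varepsilon))^{2r+2}$ otherwise.

**LEMMA 6.** *There are a number $0<\kappa\le1/(4n)$, a set $G\subset[0,2]^{n-1}$ and a probability measure $\mu$ on $G$ such that*

$$\kappa|p''-z''|\le|p-z|^2+\varepsilon\qquad(p,z\in G),\tag{7}$$

*and such that every flat $E$ of dimension $k-1$ satisfies*

$$\mu(E+W)\lesssim\Lambda\varepsilon^\sigma,\qquad\text{where }W=[-a\varepsilon,a\varepsilon]^{m-1}\times[-a\varepsilon/\kappa,a\varepsilon/\kappa]^q.\tag{8}$$

*Proof.* Let $s$ be the power of $1/2$ with $\varepsilon^\theta/2<s\le\varepsilon^\theta$. Put $t_l=2^{-l}s$, and let $L\ge0$ be least with $t_L\le\sqrt\varepsilon$. Then $t_L>\sqrt\varepsilon/2$ and $L\lesssim\log(1/\varepsilon)$. If $k=1$, then $L=0$. Set

$$\gamma=\frac1{4n(L+1)},\qquad\kappa=\frac{\gamma^2s}{n}.$$

*Construction.* A box of level $l$ has side $t_l$ in the coordinates $z'$ and side $t_l^2/s$ in the coordinates $z''$. At level $0$ take the cubes

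$$2sv+[0,s)^{n-1},\qquad v\in\{0,\dots,1/s-1\}^{n-1}.$$

Their total volume is $1$. Given the boxes of level $l<L$, divide each into $2^{m-1}$ *columns* by halving its $z'$-sides. Divide each column into $4^q$ boxes of level $l+1$ by quartering its $z''$-sides. Keep one box in each column, chosen uniformly and independently.

Let $\mu_l$ be the uniform probability measure on the boxes kept at level $l$. Its density is $4^{ql}$, each box has mass $s^qt_l^{m-1}$, and the distribution of $z'$ does not depend on $l$.

Let $G$ consist of those points in the boxes kept at level $L$ for which each coordinate of $z'$ is at distance at least $\gamma t_l$ from $t_l\mathbb Z$, for all $1\le l\le L$. Then $\mu_L(G)\ge1-2\gamma nL\ge1/2$. Let $\mu$ be $\mu_L$ conditioned on $G$.

*Proof of (7).* If $p,z$ lie in different boxes of level $0$, then $|p-z|\ge s\ge\kappa$, and (7) follows. Otherwise let $l$ be the last level at which they share a box. Then $\kappa|p''-z''|\le\gamma^2t_l^2$. If $l=L$, this is at most $\varepsilon$. If $l<L$, the two points lie in different columns, since each column keeps only one box. By the definition of $G$ we then have $|p'-z'|\ge2\gamma t_{l+1}=\gamma t_l$, and (7) follows again.

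*Proof of (8).* Fix a flat $E$, and put $U=E+2W$ and $X_l=\mu_l(U)$. At most $r$ of the indices $J$ in Lemma 5 belong to $z''$. Applying that lemma to $[0,2]^{n-1}$ gives

$$X_0\lesssim\varepsilon^{n-k}\kappa^{-r}\lesssim(L+1)^{2r}\varepsilon^{n-k}s^{-r}.$$

Applying it to a kept box $Q$ of level $l$ gives

$$\mu_l(U\cap Q)\lesssim s^qt_l^{m-1}\Big(\frac\varepsilon{t_l}\Big)^{n-k}\Big(\frac{(L+1)^2}{t_l}\Big)^r=(L+1)^{2r}\varepsilon^{n-k}s^qt_l^{-h}.$$

Here $t_l^{-h}\lesssim\varepsilon^{-h^+/2}$. By (2), all these quantities are at most a single number $b\lesssim(L+1)^{2r}\varepsilon^\sigma$, independent of $E$. This proves (8) if $L=0$.

Let $L\ge1$. Given level $l$, the variable $X_{l+1}$ is a sum of independent contributions from the columns. Each lies in $[0,b]$, and their means add up to $X_l$. Convexity of the exponential therefore gives, for $0\le\lambda\le1$,

$$\mathbb E\exp(\lambda X_{l+1}/b)\le\mathbb E\exp\big((e^\lambda-1)X_l/b\big)\le\mathbb E\exp\big((\lambda+\lambda^2)X_l/b\big).$$

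Start with $\lambda=1/(4L)$ and apply this $L$ times. By induction the parameter stays at most $1/(2L)$, since each application adds at most $1/(4L^2)$. Thus $\mathbb E\exp(X_L/(4Lb))\le2$, and

$$\mathbb P\{X_L>4Lb\,t\}\le2e^{-t}\qquad(t>0).\tag{9}$$

For small $\varepsilon$ we have $W\subset[-1,1]^{n-1}$, so only the part of a flat inside $[-1,3]^{n-1}$ matters. Write each flat meeting this cube as a graph with slopes at most $1$, and round its coefficients. This yields $\varepsilon^{-O(1)}$ flats $\tilde E$ such that every set $(E+W)\cap[0,2]^{n-1}$ lies in some $\tilde E+2W$. In (9), take $t$ to be a large constant multiple of $\log(1/\varepsilon)$. A union bound gives an outcome for which (8) holds for all $E$. ∎

**THEOREM 2.** *Let $2\le m\le n$ and $1\le k\le n-1$. For every sufficiently small $\varepsilon$ there is a strictly convex body $C$, satisfying (I) with $R=4n$, that has the following property. If a section method succeeds within $N$ steps with probability at least $1/2$ on every problem (P) over $C$ with margin $\varepsilon$, then*

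$$N\gtrsim\varepsilon^{-\sigma}/\Lambda.$$

*Proof. The body.* Write $x=(z,\tau)\in R^{n-1}\times R$. For $p\in G$ consider the linear form

$$\lambda_p(x)=(1-|p|^2)\tau+2\langle p,z\rangle,$$

whose norm is $1+|p|^2\le4n-3$. Define

$$F(x)=\max\Big\{|x|,\ \sup_{p\in G}\big(\lambda_p(x)+\kappa|z''-\tau p''|\big)\Big\},\qquad C=\{x:F(x)+\varepsilon|x|\le1\}.$$

The function $F$ is sublinear, and $|x|\le F(x)\le(4n-2)|x|$. So (I) holds with $R=4n$. The term $\varepsilon|x|$ makes $C$ strictly convex. Since $\lambda_p(z,1)=1+|z|^2-|z-p|^2$, inequality (7) gives

$$F(p,1)\le1+|p|^2+\varepsilon=\lambda_p(p,1)+\varepsilon\qquad(p\in G).\tag{10}$$

*The constraints.* Let $v_1,\dots,v_m$ be the vertices of a regular simplex in $R^{m-1}$ with centre $0$ and inradius $1$. Then $|v_i|=m-1$, and $\min_i\langle v_i,\xi\rangle\le-|\xi|$ for all $\xi$. Put $g^0=F-1$, which is negative on $C$. For $p\in G$ define

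$$\ell_{p,i}(x)=\lambda_p(x)+\langle v_i,z'-\tau p'\rangle+a\varepsilon\tau-\varepsilon-1,\qquad g_{p,i}=\max\{g^0,\ell_{p,i}\}.$$

These functions are convex, with Lipschitz constant at most $4n^2$ for small $\varepsilon$. The minimum of the $g_{p,i}$ is

$$g_p=\max\{g^0,\min_i\ell_{p,i}\}.$$

Put $D_p=\{g_p\ge0\}$.

Let $x_p=\tau_p(p,1)$, $\tau_p>0$, lie on $\partial C$. By (10), we have $1/(4n)\le\tau_p\le1$ and $\lambda_p(x_p)\ge F(x_p)-\varepsilon\ge1-2\varepsilon$. Hence

$$\ell_{p,i}(x_p)\ge(5n^2-3)\varepsilon\ge4n^2\varepsilon\qquad\text{for all }i.\tag{11}$$

Thus $x_p+\varepsilon B\subset D_p$, and the problem has margin $\varepsilon$.

*What a search reveals.* Outside the closed set $V_p=\{x:\min_i\ell_{p,i}(x)\ge g^0(x)\}$ we have $g_p=g^0$. In particular $C\cap D_p\subset V_p$. By the definition of $F$, every $x\in V_p$ satisfies

$$|z'-\tau p'|+\kappa|z''-\tau p''|\le a\varepsilon\tau-\varepsilon.$$

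So $\tau>0$ and $p\in z/\tau+W$. A $k$-dimensional subspace $H$ either misses the hyperplane $\tau=1$ or meets it in a flat of dimension $k-1$. By (8),

$$\mu\{p:H\cap V_p\ne\emptyset\}\lesssim\Lambda\varepsilon^\sigma.$$

Fix the random numbers of the method, and let $H_1,\dots,H_N$ be the subspaces it chooses when it receives the answers belonging to $g^0$. If they all miss $V_p$, the method makes the same choices for $g_p$, and all $N$ searches fail. So it succeeds only for a set of $p$ of measure $\lesssim N\Lambda\varepsilon^\sigma$. Averaging over the random numbers gives $1/2\lesssim N\Lambda\varepsilon^\sigma$. ∎

*Remark 3.* Each $D_p$ is the union of $\{F\ge1\}$ and a polyhedron with interior points. It is therefore robust in the sense of [9], that is, contained in the closure of its interior. Since $V_p$ is closed, the proof also covers methods that are given derivatives of $g$ at the points of $H$. It does not cover methods that can evaluate the $g_i$ separately.

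## 6. APPLICATION TO THE IMPLICIT SPACE COVERING METHOD

We recall Algorithm A of [9], with the origin as base point and $C=\{f\le0\}$, $f$ convex. For $z\notin C$, let $u(z)$ be the point where $[0,z]$ crosses $\partial C$. At step $j$ the algorithm holds a polytope $S_j$ and picks a vertex $z^j$ maximizing a function $\rho$, called the separator. It searches the segment $[0,u^j]$, where $u^j=u(z^j)$. On failure it obtains $S_{j+1}$ by cutting $S_j$ with a hyperplane supporting $C$ at $u^j$.

The separators I–IV of [9] vanish on $C$. Outside $C$ they equal

$$d(z,C),\qquad|z-u(z)|,\qquad f(z),\qquad t\,g^+(z)+f(z),$$

where $t\ge0$ is fixed. The last is the rule suggested there as possibly faster. The fifth separator of [9] requires $g$ to be convex and does not apply here.

Let $n\ge3$, and now write $x=(x',x'')\in R^2\times R^{n-2}$. Let $b_1,\dots,b_{n-1}$ be the vertices of a regular simplex in $R^{n-2}$ with centre $0$ and inradius $1$. Put

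$$f(x)=|x|^2+\max_i\langle b_i,x''\rangle-1\ \ge\ |x|^2+|x''|-1.\tag{12}$$

Then $C=\{f\le0\}$ is an intersection of $n-1$ balls. It is strictly convex, it satisfies (I) with $R$ depending only on $n$, and its boundary contains the circle $\Omega=\{(x',0):|x'|=1\}$.

**THEOREM 3.** *For this body, fix a polytope $S_1$ with $C\subset\operatorname{int}S_1$ and one of the separators I–IV. Let ties and supporting hyperplanes be chosen by any deterministic rule that uses only $C$ and the data computed so far. Then for every sufficiently small $\varepsilon$ there is a problem (P) with $m=2$, margin $\varepsilon$ and robust $D$ on which Algorithm A takes at least $c\,\varepsilon^{-(n-1)}$ steps. Here $c>0$ depends only on $n$, $S_1$ and $t$.*

*Proof.* In this proof constants may depend on $n,S_1,t$. Put $g^0=f^+-\varepsilon$, which is negative on $C$. Consider the unending run of the algorithm for $g^0$, and let $\eta_j=\max_{S_j}f$. This sequence is positive and nonincreasing.

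For $z=(1+\tau)u(z)\in S_1\setminus C$, convexity and $f(0)=-1$ give

$$\tau\le f(z)\lesssim d(z,C)\le|z-u(z)|\le\tau.$$

Also $(g^0)^+\le f$ there. So all four separators are comparable to $\tau$, and $z^j=(1+\tau_j)u^j$ with $\eta_j\lesssim\tau_j\lesssim1$.

The $i$-th cut can be written $l_i\le0$, with the affine function

$$l_i(x)=|x|^2+\langle b,x''\rangle-1-|x-u^i|^2\ \le\ f(x)-|x-u^i|^2.\tag{13}$$

Here $b$ is a convex combination of the vectors that attain the maximum in (12) at $u^i$. Suppose $i<j$ and the same vectors attain the maximum at $u^i$ and $u^j$. Then $l_i(u^j)=-|u^i-u^j|^2$. From $l_i(z^j)\le0$ and $l_i(0)\le-1$ we obtain

$$|u^i-u^j|^2\ge\tau_j/(1+\tau_j)\gtrsim\eta_j.$$

There are fewer than $2^n$ possible sets of maximizing vectors. Hence, for any $\eta>0$, a ball of radius $3\sqrt\eta$ contains $u^i$ for only boundedly many indices $i$ with $\eta_i\ge\eta$. In particular $\eta_j\to0$.

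Now consider together all steps $j$ with $\eta\le\eta_j<2\eta$. A vertex $z$ of $S_j$ is determined by $n$ hyperplanes through it, taken from the facets of $S_1$ and the earlier cuts. By (13), a cut through $z$ has $|z-u^i|^2<2\eta$. So a ball of radius $\sqrt\eta$ contains only boundedly many vertices arising at these steps.

Let $M\ge36$ be a constant, and let $N$ be the first index with $\eta_N<M^2\varepsilon^2$. Call the points $u^j$ and the vertices of $S_j$, for $j<N$, *marked*. For $M^2\varepsilon^2\le\eta\le\eta_1$, the $18\varepsilon$-neighbourhood of $\Omega$ is covered by $\lesssim\eta^{-1/2}$ balls of radius $\sqrt\eta$. Summing over $\eta=2^lM^2\varepsilon^2$, $l\ge0$, shows that this neighbourhood contains $\lesssim1/(M\varepsilon)$ marked points. The points of $\Omega$ within $18\varepsilon$ of a marked point therefore have total length $\lesssim1/M$. Fix $M$ so large that some $p\in\Omega$ is farther than $18\varepsilon$ from all marked points.

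Let $p^\perp$ be a unit tangent to $\Omega$ at $p$. Put $\alpha(x)=\langle p,x\rangle-1$ and $\beta(x)=\langle p^\perp,x\rangle$, and take

$$g_1=\max\{g^0,\alpha+\beta+2\varepsilon\},\qquad g_2=\max\{g^0,\alpha-\beta+2\varepsilon\}.$$

The set $D$ is the union of $\{f\ge\varepsilon\}$ and a wedge containing $p+\varepsilon B$. So it is robust and the margin is $\varepsilon$. By (12), $f\ge2\alpha+|x''|$. Consequently $g(x)\ne g^0(x)$ implies

$$\alpha-|\beta|+3\varepsilon\ge\max\{0,2\alpha+|x''|\}.$$

This gives $|\alpha|\le3\varepsilon$ and $|\beta|,|x''|\le6\varepsilon$, so $|x-p|\le9\varepsilon$. If a segment $[0,u^j]$ meets this ball, then $|u^j-p|\le18\varepsilon$, because $|u^j|\le1$. Thus $g=g^0$ at all vertices and on all segments examined before step $N$. The run for $g$ copies the run for $g^0$ and fails at those steps.

Finally, for small $\varepsilon$ the surface $\{f=M^2\varepsilon^2\}$ lies in $S_1$ and misses $S_N$. Each of its points violates one of the first $N-1$ cuts, so by (13) it is within $M\varepsilon$ of some $u^i$, $i<N$. The surface surrounds $C$. Projecting onto a hyperplane and comparing volumes gives $N-1\gtrsim(M\varepsilon)^{-(n-1)}$. ∎

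By Theorem 1, all these problems are solved by a fixed list of $\lesssim\varepsilon^{-n/2}$ halflines.

## 7. APPLICATION TO GLOBAL OPTIMIZATION PROBLEMS

Consider the problem

$$\max\ \min_{1\le i\le m}g_i(x)\quad\text{subject to }x\in C,\tag{14}$$

where $2\le m\le n$, the $g_i$ are convex and $1$-Lipschitz on $R^n$, and $C$ satisfies (I). Say now that a search succeeds if its section contains an $\varepsilon$-optimal point.

**PROPOSITION.** *The bounds of Theorems 1 and 2 hold for problem (14).*

*Proof.* Let $g^*$ be the optimal value. The constraints $g_i-g^*+\varepsilon\ge0$ have margin $\varepsilon$, and the subspaces in Theorem 1 are chosen without knowing $g^*$. This gives the upper bounds. For the lower bound use the functions $g_{p,i}/(4n^2)$. The optimal value is at least $\varepsilon$ by (11), while the objective is negative on $C\setminus V_p$. ∎

In the scheme of [9] for minimizing a convex function under reverse convex constraints, $C$ is a level set of the objective below the current best value. If all searches on a list from Theorem 1 fail, then no point of $C$ is feasible with margin $\varepsilon$. The list thus supplies a finite stopping test, which Algorithm A lacks.

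The closest earlier bounds known to us concern the two extreme situations. For one constraint and $k=1$, the exponent $(n-1)/2$ comes from the approximation theorems of Dudley [4] and Bronshtein and Ivanov [2]. For unstructured Lipschitz problems, Cartis, Massart and Otemissov [3] obtain a success probability of order at least $\varepsilon^{n-k}$ for a random section. Har-Peled and Jones [5] determine how many flats are needed to meet all convex subsets of a cube that have a given volume. We know of no earlier determination of the exponent for several reverse convex constraints.

Several ideas in our proofs are borrowed. Projecting a grid of mesh $\sqrt\varepsilon$ onto the body goes back to [2, 4]. The reciprocity between the size of a cap and the size of its set of normals is central to [1], and Lemma 3 serves to transfer it from an unknown section to the whole body. The passage to $m$ vertices in Lemma 4 is akin to the edge property of Hillestad and Jacobsen [6]. Lemma 6 uses, in an anisotropic form, the martingale method of Shmerkin and Suomala [8] for intersecting a random measure with all flats at once. It also uses the device of discarding points near dyadic boundaries, familiar from [7].

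For $k\ge2$ our bounds fix the exponent but leave the power of the logarithm undetermined.

## REFERENCES

[1] R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal Bound on the Combinatorial Complexity of Approximating Polytopes*, arXiv:1910.14459.

[2] E. M. Bronshtein and L. D. Ivanov, *The Approximation of Convex Sets by Polyhedra*, Siberian Mathematical Journal, 16 (1975), 852–853.

[3] C. Cartis, E. Massart and A. Otemissov, *Global Optimization Using Random Embeddings*, arXiv:2107.12102.

[4] R. M. Dudley, *Metric Entropy of Some Classes of Sets with Differentiable Boundaries*, Journal of Approximation Theory, 10 (1974), 227–236.

[5] S. Har-Peled and M. Jones, *A Note on Stabbing Convex Bodies with Points, Lines, and Flats*, arXiv:2007.09874.

[6] R. J. Hillestad and S. E. Jacobsen, *Linear Programs with an Additional Reverse Convex Constraint*, Applied Mathematics and Optimization, 6 (1980), 257–269.

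[7] F. Nazarov, S. Treil and A. Volberg, *The Tb-Theorem on Non-Homogeneous Spaces*, Acta Mathematica, 190 (2003), 151–239.

[8] P. Shmerkin and V. Suomala, *Spatially Independent Martingales, Intersections, and Applications*, arXiv:1409.6707.

[9] H. Tuy, *An Implicit Space Covering Method with Applications to Fixed Point and Global Optimization Problems*, Acta Mathematica Vietnamica, 12 (1987), No. 2.
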